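# Multiply Robust Estimation with Many Small Domains: The Minimax Price of Unknown Local Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local distribution shift, every segment of a population has its own unknown importance weights. The generalization bound of Wilkins-Reeves et al. (2024) charges each segment the full estimation error of its weights. With $n$ observations per segment, this is of order $n^{-1/2}$ for label shift and $n^{-1/4}$ for covariate shift, whatever the number $N$ of segments. We prove a stronger bound, in which the part of the predictor that segments share pays in full only for the *bias* of the weights. We then construct weights with very small bias. Under local label shift, the shared part is learned at the pooled rate $(nN)^{-1/2}$ once $n\gtrsim\log N$, and this condition is necessary. Under local covariate shift with kernel weights and many segments, the minimax rate is $(n\log N)^{-1/2}$. No outcome model is assumed correct, and the segment distributions may be unrelated.

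## 1 Introduction

Predictive models are commonly deployed on many segments, such as regions or device types, whose test data differ from their training data. It is often more credible to assume covariate or label shift inside each segment than across the population. A finer partition weakens this assumption, but leaves fewer observations for estimating each segment's importance weights.

Wilkins-Reeves et al. (2024) proposed a multiply robust (MR) estimator for this setting. It combines base models linearly and then refines the combination by weighted risk minimization in a kernel ball of radius $\nu'$. Up to constants and a confidence factor, their Theorem 5.3 bounds the excess test risk of segment $s$ by
$$
\frac{\|\widehat w_s-w_s\|_1}{n}+\frac{\eta(1+\nu')}{\sqrt n},\tag{1}
$$
where $\eta$ bounds the true weights $w_s$.

Neither term improves as segments are added. Yet a defect of the base models is common to all segments that use them. We therefore split the refinement into a shared part of radius $\nu$ and a local part of radius $r$, and ask what unknown weights cost.

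Our contributions are the following.

- **A stronger generalization bound.** Theorem 5.2 covers any type of shift and arbitrary weight estimators. The weight error is multiplied by the local radius. The shared radius multiplies only the bias of the weights and a fluctuation that decays as $N^{-1/2}$. The case $N=1$ sharpens (1).
- **Weights with small bias.** We obtain them from one pass of an undamped stochastic iteration followed by smoothing.
- **Minimax rates.** Theorems 5.5 and 5.7 give the rates below, shown for $r=0$ with the other parameters fixed.

| Setting | Bound (1) | This paper | Lower bound |
|---|---|---|---|
| Label shift, $n\ge C\log N$ | $n^{-1/2}$ | $(nN)^{-1/2}$ | matches |
| Label shift, all $n,N$ | $n^{-1/2}$ | $(nN)^{-1/2}+e^{-cn}$ | matches up to $c$ |
| Covariate shift, $n^2\le N\le e^{\sqrt n/2}$ | $n^{-1/4}$ | $(n\log N)^{-1/2}$ | matches |

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 describes the estimator, Section 5 states the results, and Section 6 lists what remains open. The proofs are in the appendices.

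## 2 Related Work

**Single-source domain adaptation.** Bounds with an additive weight error appear in Reddi et al. (2015) for covariate shift and Azizzadenesheli et al. (2019) for label shift. The rates quoted for (1) come from penalized risk minimization (PRM; Nguyen et al., 2010) and black box shift estimation (BBSE; Lipton et al., 2018). The second-moment dependence on known weights is due to Cortes et al. (2010). Doubly robust methods multiply the weight error by the error of an outcome regression (Kato et al., 2023; Lee and Ma, 2025), so their gain depends on that regression being accurate. Lin et al. (2023) interpret matching as density ratio estimation, which is another instance of noisy weights being useful. All of these results concern one source and one target.

**Multiple domains.** The shared-plus-local decomposition is due to Evgeniou and Pontil (2004). Multi-task bounds such as those of Duan and Wang (2023) obtain pooled rates when there is no shift within a task. Our weights are incidental parameters in the sense of Neyman and Scott (1948). Removing their bias is a theme of panel data analysis (Hahn and Newey, 2004; Dhaene and Weidner, 2023), where exponentially small identified sets also occur (Chernozhukov et al., 2013). We know of no earlier minimax analysis of learning under many unknown local shifts.

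**Techniques.** Unbiased estimation of approximating polynomials, paired with moment-matching lower bounds, was developed by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). Kong and Valiant (2018) use matrix polynomials in this way. Vinayak et al. (2019) found an $(n\log N)^{-1/2}$ rate for populations of binomial parameters. Our iteration is related to the averaged accelerated method of Dieuleveut et al. (2017). Our treatment of stationary points follows the gradient uniform convergence idea of Foster et al. (2018).

## 3 Problem Formulation

**Segments.** Segment $s\in\{1,\dots,N\}$ has a training law $P^{(s)}$ and a test law $Q^{(s)}$ for $Z=(X,Y)$, with weights $w_s=dQ^{(s)}/dP^{(s)}$. We observe i.i.d. points $Z_{s1},\dots,Z_{sn_s}$ from $P^{(s)}$, along with auxiliary data such as unlabeled test features. Data from different segments are independent. Write
$$
R_Q[f|s]=\mathbb E_{Q^{(s)}}\ell(Y,f(X)),\qquad
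R_s[f;\alpha]=\frac1{n_s}\sum_i\alpha_i\,\ell(Y_{si},f(X_{si})).
$$

**Shared and local refinements.** Let $\mathcal F$ be a separable reproducing kernel Hilbert space (RKHS) with kernel $k$. Fix centers $f_s^0\in\mathcal F$ and loadings $\beta_s\in\mathbb R^M$ with $\|\beta_s\|_2\le1$. Predictors are *feasible* if
$$
f_s=f_s^0+\beta_s^\top\mathbf u+g_s,\qquad
\sum_{m=1}^M\|u_m\|_{\mathcal F}^2\le\nu^2,\qquad \|g_s\|_{\mathcal F}\le r.\tag{2}
$$
When $f^0_s=\beta_s^\top\mathbf h$ is the stage 1 fit, $\mathbf u$ corrects the base models $\mathbf h$. A single common correction is the case $M=1$, $\beta_s=1$. For a fixed probability vector $\pi$, the excess risk is
$$
\mathcal E(\widehat f)=\sum_s\pi_sR_Q[\widehat f_s|s]-\inf_{f\text{ feasible}}\sum_s\pi_sR_Q[f_s|s].
$$

**Local distribution shifts.** The general bound needs no model for the weights. For explicit rates, suppose that
$$
w_s(z)=\langle\theta_s^*,\psi(z)\rangle,\qquad\|\theta_s^*\|\le W,
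$$
where $\psi$ is a known map into the unit ball of a separable Hilbert space. Then $w_s\le W$ and $W\ge1$. Let $\phi$ be another such map that depends on $x$ only, and define $A_s\theta=\mathbb E_{P^{(s)}}[\phi(X)\langle\theta,\psi(Z)\rangle]$. Then
$$
A_s\theta^*_s=\mathbb E_{Q^{(s)}}\phi(X).\tag{3}
$$
We consider two models.

- *Model I (well-conditioned):* $\|A_s\theta\|\ge\sigma\|\theta\|$ for all $\theta$, where $0<\sigma\le1$. This covers local label shift as treated by BBSE. There $\psi$ and $\phi$ are one-hot encodings of the true and predicted labels, and $A_s$ is the confusion matrix.
- *Model II (kernel weights):* $\psi=\phi$, with no condition on $A_s$. This is local covariate shift with weights in an RKHS ball, the setting of PRM.

Throughout, $c$ and $C$ denote positive universal constants.

## 4 Multiply Robust Estimation with Debiased Weights

### 4.1 Two Stage Estimation

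The estimator uses two sets of weights. The *local* weights $\widehat w_s$ should be accurate. The *shared* weights $\widetilde w_s$ should be nearly unbiased, and may be noisy or negative.

> **Algorithm 1: Joint multiply robust estimator**
>
> 1. On a separate fold, fit the base models and the stage 1 combinations. We condition on this fold.
> 2. Compute $\widehat w_s,\widetilde w_s\in\mathbb R^{n_s}$ in each segment.
> 3. Over the feasible set (2), minimize
> $$
> \mathcal L(\mathbf u,g)=\sum_s\pi_s\Big\{R_s[f_s^0+\beta_s^\top\mathbf u+g_s;\widehat w_s]+R_s[f_s^0+\beta_s^\top\mathbf u;\widetilde w_s-\widehat w_s]\Big\}.
> $$

The second term corrects the bias of the first without exposing $g_s$ to the noise in $\widetilde w_s$. When $\nu=0$ it is constant, and step 3 is the original constrained stage 2 estimator.

### 4.2 Importance Weight Estimation

We solve (3) within one segment and drop the index $s$.

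> **Algorithm 2: Smoothed undamped iteration**
>
> **Input:** a start $\theta_0$, a step $\tau\in(0,1]$, and integers $m,J,K$ with $JK\le m$. Set $v_0=0$.
>
> For $t=0,\dots,m-1$, take fresh training points $Z,\widetilde Z$ and a fresh test feature $X'$, and set
> $$
> v_{t+1}=v_t+\tau\big(\phi(X)\langle\theta_t,\psi(Z)\rangle-\phi(X')\big),
> $$
> $$
> \theta_{t+1}=\begin{cases}\theta_t-\tau\,\psi(\widetilde Z)\langle\phi(\widetilde X),v_{t+1}\rangle&\text{in Model I},\\ \theta_t-\tau v_{t+1}&\text{in Model II}.\end{cases}
> $$
> Put $\theta_{-t}=\theta_{t-1}$ for $t\ge1$. Let $S$ be a sum of $J$ independent uniform variables on $\{-K,\dots,K\}$.
>
> **Output:** $\bar\theta=\sum_t\Pr(S=t)\,\theta_t$ and the weights $\bar w=\langle\bar\theta,\psi\rangle$.

The mean iterate oscillates around $\theta^*$, and the final average cancels the oscillation. The quantity $D=m\tau^2$ trades bias against variance. Appendix B gives the parameter choices, one of which restarts the algorithm.

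### 4.3 Computational Complexity

Algorithm 2 makes one pass over the data, and in Model II it uses $O(m^2)$ kernel evaluations. Step 3 of Algorithm 1 is finite-dimensional by the representer theorem, but negative weights can make it nonconvex. For smooth convex losses, Theorem 5.2(b) shows that approximate stationarity suffices. The Frank–Wolfe method reaches stationarity gap $\epsilon$ in $O(\epsilon^{-2})$ iterations, with a constant polynomial in the curvature and range of $\mathcal L$ (Lacoste-Julien, 2016).

## 5 Theoretical Analysis

Identify $w_s$ with its values on the sample. Define the two weight errors and the bias by
$$
\widehat e_s=\frac{\|\widehat w_s-w_s\|_1}{n_s},\qquad
\widetilde e_s=\frac{\|\widetilde w_s-w_s\|_1}{n_s},
$$
$$
b_s=\sup_{|G|\le1}\Big|\mathbb E\,\frac1{n_s}\sum_i\widetilde w_{si}G(Z_{si})-\mathbb E_{Q^{(s)}}G\Big|.
$$
The supremum is over nonrandom measurable functions. We always have $b_s\le\mathbb E\widetilde e_s$, and $b_s$ can be far smaller. Let $n_\pi=(\sum_s\pi_s^2/n_s)^{-1}$.

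**Assumption 5.1 (Regularity conditions).**

1. On an interval containing all feasible predictions, $|\ell(y,\cdot)|\le L$ and $\ell(y,\cdot)$ is $L$-Lipschitz.
2. $k(x,x)\le\kappa^2$ and $w_s\le\eta$.
3. $\widetilde w_s$ depends only on the data of segment $s$, and $\mathbb E\widetilde e_s^2<\infty$.

Both sets of weights may depend on the sample that they reweight.

**Theorem 5.2 (Generalization bound).** *Suppose Assumption 5.1 holds. Let $\delta\in(0,1)$ and $l=\log(e/\delta)$.*

*(a) With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal E(\widehat f)\le CL\,(\Delta_f+\Delta_{\rm loc}+\Delta_{\rm sh}),
$$
*where*
$$
\begin{aligned}
\Delta_f&=\kappa\sqrt\eta\Big(r\sum_s\frac{\pi_s}{\sqrt{n_s}}+\frac{\nu}{\sqrt{n_\pi}}\Big)+\eta\,\big(\kappa(\nu+r)\wedge1\big)\sqrt{\frac l{n_\pi}},\\
\Delta_{\rm loc}&=(\kappa r\wedge1)\sum_s\pi_s\widehat e_s,\\
\Delta_{\rm sh}&=(\kappa\nu\wedge1)\sum_s\pi_sb_s+\kappa\nu\Big(l\sum_s\pi_s^2(\widetilde e_s^2+\mathbb E\widetilde e_s^2)\Big)^{1/2}.
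\end{aligned}
$$
*The bound also holds for $\mathbb E\,\mathcal E(\widehat f)$, with $l=1$ and with $\widehat e_s,\widetilde e_s^2$ replaced by their means.*

*(b) Suppose also that, on the same interval, $\ell(y,\cdot)$ is convex with an $L'$-Lipschitz derivative. Let a feasible $\widehat\omega=(\widehat{\mathbf u},\widehat g)$ satisfy $\langle\nabla\mathcal L(\widehat\omega),\widehat\omega-\omega\rangle\le\epsilon$ for all feasible $\omega$. Then its predictors obey the bounds in (a), after adding $\epsilon$, removing the truncations $\wedge1$, and replacing $L$ by $L+L'\kappa(\nu+r)$.*

**Remark 5.3 (Comparison with the original bound).** Take $N=1$, $\nu=0$ and $r=\nu'$. For the original MR estimator we obtain
$$
CL\Big\{\kappa\nu'\sqrt{\eta/n}+(\kappa\nu'\wedge1)\big(\widehat e+\eta\sqrt{l/n}\big)\Big\}.
$$
For kernels with constant diagonal, this is at most a constant times the original bound, and it vanishes with $\nu'$.

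No separate fold is needed in this case. The proof uses only that $\widehat f$ has no larger weighted empirical risk than the comparator $f^*$. It can therefore be centered at $f^*$ with radius $2\nu'$, on the event that $f^*$ is feasible. The original proof works on the same event.

**Remark 5.4 (Error decomposition).** For equal segments, with $e$ the weight error and $b$ the bias, the weight terms have order $re+\nu(b+e/\sqrt N)$. A stage 1 error of order $n^{-1/2}$ enters through $r$, so it is multiplied by another small quantity.

For the minimax results, each segment has $n$ labeled training points and $n$ unlabeled test points. We take $\pi$ uniform, $L=\kappa=1$ and $r,\nu\le1$. The loss, kernel, centers, loadings and maps $\psi,\phi$ form a known *design*. Let
$$
\mathfrak M=\sup_{\text{designs}}\ \inf_{\widehat f}\ \sup_{(P^{(s)},Q^{(s)})_s}\mathbb E\,\mathcal E(\widehat f),
$$
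with a subscript for the weight model. The infimum is over all estimators with $\widehat f_s\in\mathcal F$. They need not be feasible or use weights. The upper bounds below are attained by Algorithms 1 and 2.

**Theorem 5.5 (Local label shift).** *Let $\Lambda=n\wedge\log(eN)$ and $\Gamma=n\sigma^2+\sigma\sqrt{n\Lambda}$. Define*
$$
\Phi(t)=r\Big(1\wedge\frac1{\sigma\sqrt n}\Big)+\nu\Big(1\wedge\Big[\frac1{\sigma\sqrt{nN}}+e^{-t\Gamma}\Big]\Big).
$$
*For all $n,N\ge1$, we have $\mathfrak M_{\rm I}\le CW\,\Phi(c)$. If $W\ge2$ and $\sigma\le1/4$, then $\mathfrak M_{\rm I}\ge c\,\Phi(C)$, already for binary label shift.*

**Remark 5.6 (How small can segments be?).** Fix $W$ and $\nu>0$, and let $r=0$.

- If $n\sigma^2\ge C\log(eN)$, the minimax rate is $1/(\sigma\sqrt{nN})$. The lower bound of this order uses identical segments, so $N$ different shifts cost no more than one global shift.
- If $n\sigma^2=o(\log N)$, the minimax risk is at least $N^{-o(1)}$.
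- The risk tends to zero exactly when $n\sigma^2\Lambda\to\infty$. This permits $n\sigma^2\to0$, where no segment's weights can be estimated consistently.

In contrast, no weight estimator brings the worst-case mean of the first term of (1) below $c(1\wedge1/(\sigma\sqrt n))$. See Appendix C.1.

**Theorem 5.7 (Local covariate shift).** *For all $n,N\ge1$,*
$$
\mathfrak M_{\rm II}\le CW\big(rn^{-1/4}+\nu\rho\big),\qquad
\rho=\begin{cases}(nN)^{-1/4},&N\le n,\\ \big[n\,(n\wedge\log(eN/n))\big]^{-1/2},&N>n.\end{cases}
$$
*If $W\ge18$, $n\ge C$ and $\log(enN)\le\sqrt n$, then*
$$
\mathfrak M_{\rm II}\ge c\,\nu\Big(1\wedge\frac W{\sqrt{n\log(enN)}}\Big).
$$
*Under these conditions, with $r=0$ and $N\ge n^2$, it follows that $\mathfrak M_{\rm II}\asymp\nu\,(1\wedge W/\sqrt{n\log N})$.*

**Remark 5.8 (Comparison of the two shifts).** With known weights and $r=0$, Theorem 5.2 gives $(nN)^{-1/2}$ under either shift. Unknown label shifts preserve this rate for exponentially many segments. Unknown kernel weights do not. In the range of the lower bound, pooling improves on $n^{-1/2}$ by at most the square root of a logarithm.

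## 6 Conclusion and Future Work

When a refinement is shared by many segments, their importance weights need small bias and may have large variance. This yields a stronger bound for multiply robust estimation and shows how finely a population can be partitioned under local shift.

The gain from pooling concerns the risk averaged over segments. The constants in the exponent of Theorem 5.5 do not match, and we have not optimized its dependence on $W$. We do not claim that Theorem 5.7 is sharp for $r>0$ or outside the stated range of $N$. Predictors outside $\mathcal F$, efficient optimization for nonsmooth losses, and empirical evaluation are left for future work.

## Appendix A. Proof of Theorem 5.2 and a Supporting Lemma

We treat both parts together. Define
$$
H_s(z,p,p')=\begin{cases}\ell(y,f^0_s(x)+p)-\ell(y,f^0_s(x)+p')&\text{in (a)},\\ \ell'(y,f^0_s(x)+p)\,(p-p')&\text{in (b)}.\end{cases}
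$$
In (a), put $L_*=L$, $[t]=t\wedge1$ and $\epsilon=0$. In (b), put $L_*=L+L'\kappa(\nu+r)$ and $[t]=t$. Then $H_s(z,0,0)=0$, and on feasible values
$$
|H_s(z,p,p')-H_s(z,q,q')|\le CL_*\big[\,|p-q|+|p'-q'|\,\big].\tag{4}
$$
For a feasible pair $(\mathbf u,g),(\mathbf u',g')$, let
$$
G_s(z)=H_s\big(z,\ \beta_s^\top\mathbf u(x)+g_s(x),\ \beta_s^\top\mathbf u'(x)+g'_s(x)\big).
$$
Let $\bar G_s$ be the same function with $g_s=g_s'=0$. All suprema in this appendix are over feasible pairs. By separability, they may be taken over a countable set.

### A.1 Supporting Lemma

**Lemma A.1.** *Fix points $z_j$, segments $s_j$ and reals $\alpha_j$. For independent uniform signs $\varepsilon_j$,*
$$
\mathbb E\sup\sum_j\varepsilon_j\alpha_jG_{s_j}(z_j)\le CL_*\kappa\Big(\nu\|\alpha\|_2+r\sum_s\Big(\sum_{j:s_j=s}\alpha_j^2\Big)^{1/2}\Big).
$$
*For $\bar G$, the bound holds without the term in $r$.*

*Proof.* We use the vector contraction inequality of Maurer (2016). If real functions $F_j$ and vector functions $V_j$ on a countable set satisfy $|F_j(t)-F_j(t')|\le\|V_j(t)-V_j(t')\|_2$, then
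$$
\mathbb E\sup_t\sum_j\varepsilon_jF_j(t)\le\sqrt2\,\mathbb E\sup_t\sum_{j,i}\varepsilon_{ji}V_{ji}(t).
$$
By (4), our left side is therefore at most $CL_*\mathbb E\sup\sum_j\varepsilon_j\alpha_j(\beta_{s_j}^\top\mathbf u+g_{s_j})(x_j)$. This supremum equals
$$
\nu\Big\|\sum_j\varepsilon_j\alpha_j\,\beta_{s_j}\otimes k(x_j,\cdot)\Big\|+r\sum_s\Big\|\sum_{j:s_j=s}\varepsilon_j\alpha_jk(x_j,\cdot)\Big\|.
$$
Bounding each expected norm by its root mean square proves the claim. ∎

### A.2 Proof of Theorem 5.2

Write $\mathbb P_s[\alpha G]=n_s^{-1}\sum_i\alpha_iG(Z_{si})$. Consider the pair formed by the estimator and any feasible comparator. Optimality in (a), or stationarity in (b), gives
$$
\sum_s\pi_s\big\{\mathbb P_s[\widehat w_sG_s]+\mathbb P_s[(\widetilde w_s-\widehat w_s)\bar G_s]\big\}\le\epsilon.
$$
The difference of the two test risks is at most $\sum_s\pi_s\mathbb E_{Q^{(s)}}G_s$. This is an equality in (a) and follows from convexity in (b). Hence $\mathcal E\le\epsilon+T_1+T_2+T_3$, where
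$$
\begin{aligned}
T_1&=\sup\sum_s\pi_s\big(\mathbb E_{Q^{(s)}}G_s-\mathbb P_s[w_sG_s]\big),\\
T_2&=\sup\sum_s\pi_s\mathbb P_s[(w_s-\widehat w_s)(G_s-\bar G_s)],\\
T_3&=\sup\sum_s\zeta_s,\qquad\zeta_s=\pi_s\mathbb P_s[(w_s-\widetilde w_s)\bar G_s].
\end{aligned}
$$

*The term $T_1$.* Symmetrization, Lemma A.1 and $\mathbb E_{P^{(s)}}w_s^2\le\eta$ bound $\mathbb ET_1$ by $CL_*$ times the first term of $\Delta_f$. Changing one observation of segment $s$ changes $T_1$ by at most $CL_*\eta[\kappa(\nu+r)]\pi_s/n_s$. McDiarmid's inequality supplies the second term of $\Delta_f$, with failure probability $\delta/2$.

*The term $T_2$.* By (4), $|G_s-\bar G_s|\le CL_*[\kappa r]$. Thus $T_2\le CL_*[\kappa r]\sum_s\pi_s\widehat e_s$.

*The term $T_3$.* For each fixed pair, $|\mathbb E\zeta_s|\le CL_*[\kappa\nu]\pi_sb_s$. It remains to bound $T=\sup\sum_s(\zeta_s-\mathbb E\zeta_s)$. Put
$$
V^2=\sum_s\pi_s^2\widetilde e_s^2,\qquad \bar V^2=\mathbb EV^2,\qquad B=CL_*\kappa\nu,
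$$
so that $|\zeta_s|\le B\pi_s\widetilde e_s$.

Given the data, draw an index $I_s$ in each segment with probability proportional to $|w_{si}-\widetilde w_{si}|$, choosing arbitrarily if all these vanish. Then $\zeta_s=\mathbb E_I[\alpha_s\bar G_s(Z_{sI_s})]$, where $\alpha_s=\pm\pi_s\widetilde e_s$ carries the sign of the selected error. Jensen's inequality and Lemma A.1, applied with one point per segment, give
$$
\mathbb E_\varepsilon\sup\sum_s\varepsilon_s\zeta_s\le BV.\tag{5}
$$
The processes $\zeta_s$ are independent, so symmetrization over segments gives $\mathbb ET\le2B\bar V$. This proves the bound in expectation.

For the tail, let primes denote an independent copy of the data. For $t\ge2$, let
$$
\Omega=\{T>B(tV+(2t+2)\bar V)\}.
$$
On $\Omega$, fix a pair that witnesses the inequality. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ the copy satisfies both $\sum_s(\zeta_s'-\mathbb E\zeta_s)\le2B\bar V$ and $V'\le2\bar V$. With $U^2=V^2+V'^2$, it follows that
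$$
\Pr(\Omega)\le2\Pr\Big(\sup\sum_s(\zeta_s-\zeta_s')>BtU\Big).
$$
Exchanging a segment with its copy leaves $U$ unchanged, so we may insert signs $\varepsilon_s$. Given both samples, the resulting supremum has mean at most $2BU$ by (5). Its squared bounded differences sum to at most $8B^2U^2$. Hence $\Pr(\Omega)\le2e^{-(t-2)^2/4}$. Taking $t=2+2\sqrt{\log(4/\delta)}$ completes the proof. ∎

## Appendix B. Bounds on Estimating the Importance Weights

Fix a segment and define an error vector $x$ and an operator $B$ as follows.

- In Model I, $x=\theta-\theta^*$ and $B=A$.
- In Model II, $x=A^{1/2}(\theta-\theta^*)$ and $B=A^{1/2}$.

In both models, $\|B\|\le1$ and $\|\langle\theta,\psi\rangle-w\|_{L^2(P)}\le\|x\|$. Let $x_t$ and $\bar x$ correspond to $\theta_t$ and $\bar\theta$.

**Lemma B.1 (One run).** *Fix $\theta_0$ and let $D=m\tau^2$. Then $\mathbb E\bar x=F(B^*B)x_0$ for a polynomial $F$ that depends only on $\tau,J,K$ and satisfies*
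$$
|F(\lambda^2)|\le1\wedge(K\tau\lambda)^{-J}\qquad(0<\lambda\le1).
$$
*Moreover, $\mathbb E\|\bar x-\mathbb E\bar x\|^2\le CDe^{CD}(\|x_0\|^2+W^2)$.*

*Proof.* By (3),
$$
v_{t+1}=v_t+\tau(Bx_t+\xi_t),\qquad x_{t+1}=x_t-\tau(B^*v_{t+1}+\xi_t').
$$
Each noise term is centered given everything drawn before it. The conditional second moments of $\xi_t$ and $\xi'_t$ are at most $2\|x_t\|^2+3W^2$ and $\|v_{t+1}\|^2$, respectively. In Model II, $\xi_t'=0$.

*Mean.* With $x_{-1}=x_0$,
$$
\mathbb Ex_{t+1}-2\mathbb Ex_t+\mathbb Ex_{t-1}=-\tau^2B^*B\,\mathbb Ex_t\qquad(t\ge0).
$$
At a spectral value $\lambda^2$ of $B^*B$, define $\omega\in[0,\pi/3]$ by $2\sin(\omega/2)=\tau\lambda$. The solution has multiplier $\cos((t+\frac12)\omega)/\cos(\omega/2)$. By the convention $\theta_{-t}=\theta_{t-1}$, this also holds for negative $t$. Since $S$ is symmetric,
$$
F(\lambda^2)=\mathbb E\cos(S\omega)=\Big(\frac{\sin((2K+1)\omega/2)}{(2K+1)\sin(\omega/2)}\Big)^J.
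$$
The bound on $F$ follows.

*Variance.* The state $y_t=(x_t,v_t)$ satisfies $y_{t+1}=\mathcal Ty_t+\tau d_t$. Here $d_t$ is a martingale difference with $\mathbb E\|d_t\|^2\le C(\mathbb E\|y_t\|^2+W^2)$, and
$$
\mathcal T(x,v)=(x,v)+\tau(-B^*v,Bx)-\tau^2(B^*Bx,0).
$$
The middle operator is skew-adjoint, so $\|\mathcal T\|\le\sqrt{1+\tau^2}+\tau^2\le1+2\tau^2$. By orthogonality, $\mathbb E\|y_t\|^2+W^2$ grows by a factor of at most $1+C\tau^2$ per step. It therefore stays below $e^{CD}(\|x_0\|^2+W^2)$. Consequently
$$
\mathbb E\|y_t-\mathbb Ey_t\|^2\le\sum_{i<t}\|\mathcal T\|^{2(t-1-i)}\tau^2\,\mathbb E\|d_i\|^2\le CDe^{CD}(\|x_0\|^2+W^2).
$$
The bound passes to the convex combination $\bar x$. ∎

For a random weight function $\bar w$, write
$$
\mathsf b=\|\mathbb E\bar w-w\|_{L^2(P)},\qquad \mathsf v^2=\mathbb E\|\bar w-\mathbb E\bar w\|^2_{L^2(P)}.
$$

**Lemma B.2 (Bias and variance).** *Let $n\ge4$ and $0<D\le n/8$. Each of the following is attainable with at most $n/2$ training points and $n/2$ test features.*

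1. *Model I: $\mathsf b\le CWe^{-c\sigma\sqrt{nD}}$ and $\mathsf v\le CW\sqrt D\,e^{CD}$.*
2. *Model I, when $n\sigma^2$ exceeds a universal constant $C_0$: $\mathsf b\le We^{-cn\sigma^2}$ and $\mathsf v\le CW/(\sigma\sqrt n)$.*
3. *Model II: $\mathsf b\le CW/\sqrt{nD}$ and $\mathsf v\le CW\sqrt D\,e^{CD}$.*

*Proof.* In Model I, always choose $K=\lceil e/(\tau\sigma)\rceil\le4/(\tau\sigma)$ and $J=\lfloor m/K\rfloor$. Then
$$
\|F(B^*B)\|\le e^{-J}\le\exp\big(1-\sigma\sqrt{mD}/4\big).\tag{6}
$$

For parts 1 and 3, take $\theta_0=0$, $m=\lfloor n/4\rfloor$ and $\tau=\sqrt{D/m}\le1$. Part 1 follows from (6) and Lemma B.1. For part 3, take $J=1$ and $K=m$. Since $x_0=-B\theta^*$,
$$
\mathsf b\le W\sup_\lambda\lambda|F(\lambda^2)|\le\frac W{m\tau}=\frac W{\sqrt{mD}}.
$$

For part 2, choose a constant $D_0\le1$ so small that the variance factor in Lemma B.1 is at most $1/4$. Take $m_0=\lceil64/(D_0\sigma^2)\rceil$ and $\tau=\sqrt{D_0/m_0}$, so that (6) is at most $1/2$. Put $H=\lfloor n/(8m_0)\rfloor\asymp n\sigma^2$.

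Run the algorithm $2H$ times on fresh data. Start the first run at zero and each later run at the previous output. The successive errors satisfy $z_{j+1}=F(B^*B)z_j+d_j$, with martingale differences obeying
$$
\mathbb E\|d_j\|^2\le(\mathbb E\|z_j\|^2+W^2)/4.
$$
Induction gives $\mathbb E\|z_j\|^2\le W^2$.

Average the last $H$ outputs. The mean error has norm at most $2^{-H}W$. Each $d_j$ enters through an operator of norm at most $2/H$, so the variance is at most $4W^2/H$. ∎

**Proof of the upper bounds in Theorems 5.5 and 5.7.** Estimate the weights on half of each segment and form $\mathcal L$ on the rest. By independence, the bias in Theorem 5.2 is at most $\mathsf b$, and the mean squared weight error is at most $\mathsf b^2+\mathsf v^2$. With $\eta=W$, that theorem gives
$$
\mathbb E\mathcal E\le CW\Big(\frac r{\sqrt n}+\frac\nu{\sqrt{nN}}\Big)+Cr\,(\mathsf b+\mathsf v)_{\rm local}+C\nu\Big(\mathsf b+\frac{\mathsf v}{\sqrt N}\Big)_{\rm shared}.
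$$
The first term is dominated by the claimed bounds. Zero weights have $\mathsf b\le W$ and $\mathsf v=0$. They account for the truncations at $1$ and for the case $n<4$.

*Model I.* For the local weights, use part 2 if $n\sigma^2\ge C_0$, and zero otherwise. For the shared weights there are two cases.

- If $n\sigma^2\ge\Lambda$, then $\Gamma\le2n\sigma^2$, and the same choice suffices.
- If $n\sigma^2<\Lambda$, then $\Gamma\le2\sigma\sqrt{n\Lambda}\le2\Lambda$. Use part 1 with $D=c_1\Lambda$, where the constant $c_1$ is small enough that $\mathsf v\le CWe^{\Lambda/4}$. Since $N\ge e^{\Lambda-1}$, both $\mathsf b$ and $\mathsf v/\sqrt N$ are at most $CWe^{-c\Gamma}$.

*Model II.* Use part 3 throughout. For the local weights, take $D=n^{-1/2}/8$. For the shared weights, take $D=\sqrt{N/n}/8$ if $N\le n$. If $N>n$, take $D=c_1(n\wedge\log(eN/n))$. For small $c_1$ we then have $De^{CD}\le\sqrt{eN/n}$, so $\mathsf v/\sqrt N\le CW/\sqrt{nD}$.

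Finally, when $r=0$, every feasible estimator has $\mathcal E\le2\nu$. This gives the truncation in the last claim of Theorem 5.7. ∎

## Appendix C. Proofs of the Lower Bounds

Take $k\equiv1$, so that $\mathcal F$ consists of the constants. Let $f_s^0=0$, $M=1$, $\beta_s=1$ and $Y\in\{\pm1\}$. Use the loss $\ell(y,\varrho)=-y\operatorname{clip}_{[-\nu,\nu]}(\varrho)$.

Write the clipped prediction of segment $s$ as $\nu v_s$ with $|v_s|\le1$, and put $\vartheta_s=\mathbb E_{Q^{(s)}}Y$. Comparison with the feasible constants $\pm\nu$ gives, for either sign,
$$
\mathcal E\ge\frac\nu N\sum_s\vartheta_s(\pm1-v_s).\tag{7}
$$
Below, $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure.

**Lemma C.1.** *For an integer $d\ge1$ and $0<a\le1/2$, there is a finitely supported signed measure $\mu$ on $[a^2,1]$ with $\|\mu\|_1=1$ such that*
$$
\int t^j\,d\mu=0\quad(1\le j\le d),\qquad\gamma:=\int d\mu\ge e^{-3ad},\qquad\int t\,d|\mu|\le2da^2.
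$$

*Proof.* Take the Chebyshev–Lobatto nodes $t_j=a^2+(1-a^2)\sin^2(j\pi/2d)$ for $0\le j\le d$. Let $\lambda_j$ be the Lagrange coefficients satisfying $\sum_j\lambda_jq(t_j)=q(0)$ whenever $\deg q\le d$.

By the barycentric formula, $\lambda_j$ is proportional to $(-1)^j\delta_j/t_j$, where $\delta_j=1/2$ at the endpoints and $\delta_j=1$ elsewhere. Hence $\sum_j|\lambda_j|t_j=2da^2|\lambda_0|$. Taking $q$ to be the Chebyshev polynomial of the interval gives
$$
\sum_j|\lambda_j|=T_d\Big(\frac{1+a^2}{1-a^2}\Big)\le\Big(\frac{1+a}{1-a}\Big)^d\le e^{3ad}.
$$
Let $\mu$ put mass $\lambda_j/\sum_i|\lambda_i|$ at $t_j$. ∎

### C.1 Lower Bound in Theorem 5.5

Let $X\in\{\pm1\}$, with $\Pr(X=Y\mid Y)=(1+\alpha)/2$ under both laws. Training labels are uniform, and test labels have mean $\vartheta\in[-\frac12,\frac12]$.

The weights $1+\vartheta y$ have norm at most $2$. The confusion matrix of the classifier $X$ has singular values $1/2$ and $|\alpha|/2$. So Model I holds when $|\alpha|\ge2\sigma$.

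The law $\mathsf P_{\alpha,\vartheta}$ of one segment's data has density
$$
\prod_{i=1}^n(1+\alpha X_iY_i)(1+\alpha\vartheta X_i')\tag{8}
$$
with respect to the uniform law. The Kullback–Leibler divergence between $\mathsf P_{\alpha,\vartheta}$ and $\mathsf P_{\alpha,-\vartheta}$ is at most $3n\alpha^2\vartheta^2$. By Pinsker's inequality, for every $j\ge1$,
$$
\|\mathsf P_{\alpha,\vartheta}^{\otimes j}-\mathsf P_{\alpha,-\vartheta}^{\otimes j}\|_1\le3\sqrt{nj}\,|\alpha\vartheta|.\tag{9}
$$

We bound the three terms of $\Phi$ separately.

*The pooled term.* Give every segment $\alpha=2\sigma$ and a common value $\vartheta=\pm\vartheta_0$, where $\vartheta_0=\frac12\wedge(6\sigma\sqrt{nN})^{-1}$. By (7) and (9), the two expected excess risks sum to at least $\nu\vartheta_0$.

*The local term.* Clip the loss at $r$ instead. Take $\alpha=2\sigma$ and independent uniform signs $\vartheta_s=\pm\vartheta_0$, where $\vartheta_0=\frac12\wedge(6\sigma\sqrt n)^{-1}$. Compare with $g_s=r\operatorname{sign}\vartheta_s$. Conditioning on the other segments and using (9) with $j=1$ gives Bayes excess risk at least $r\vartheta_0/2$.

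The two possible weight functions of a segment differ by $2\vartheta_0$ everywhere. Thus $\mathbb E\widehat e_s\ge\vartheta_0/2$ for every weight estimator, as claimed in Remark 5.6.

*The exponential term.* Let $d=n\wedge\lceil48^2(\log(eN)+n\sigma^2)\rceil$. Then $\xi:=\sigma\sqrt{nd}\le C\Gamma$. Put $\bar\alpha=1$ if $d=n$, and $\bar\alpha=\sqrt{d/(16n)}$ otherwise.

Apply Lemma C.1 with $a=2\sigma/\bar\alpha\le1/2$. Split the mass at each $t$ equally between $\alpha=\pm\bar\alpha\sqrt t$, and call the result $\mu$ again. It is supported on $2\sigma\le|\alpha|\le\bar\alpha$, its moments of orders $1,\dots,2d$ vanish, and
$$
\gamma\ge e^{-24\xi},\qquad\int|\alpha|\,d|\mu|\le2\sigma\sqrt{2d}.
$$

Set $\vartheta_0=\gamma/(18\xi+2)$. Under prior $\pm$, each segment independently draws $\alpha\sim|\mu|$ and takes $\vartheta=\pm\vartheta_0\operatorname{sign}\mu(\{\alpha\})$. Then $\mathbb E_\pm\vartheta_s=\pm\vartheta_0\gamma$. The marginal laws $\mathsf P_\pm$ of one segment's data satisfy
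$$
\mathsf P_+-\mathsf P_-=\int(\mathsf P_{\alpha,\vartheta_0}-\mathsf P_{\alpha,-\vartheta_0})\,d\mu(\alpha).
$$

Expand (8) in the orthonormal monomials of the $2n$ signs $X_iY_i$ and $X_i'$. In the difference above, coefficients of degree $j\le2d$ vanish. The others are at most $2\bar\alpha^j$ in absolute value. If $d=n$, the two laws therefore coincide. Otherwise,
$$
\|\mathsf P_+-\mathsf P_-\|_1^2\le4\sum_{j>2d}\binom{2n}j\bar\alpha^{2j}\le4\sum_{j>2d}(e/16)^j\le4\cdot16^{-d}.
$$
In this case $\gamma\ge e^{-d/2}$ and $d\ge48^2\log(eN)$. So in both cases
$$
N\|\mathsf P_+-\mathsf P_-\|_1\le\gamma/2.\tag{10}
$$

It remains to limit what a segment learns about its own $\vartheta_s$. Define the signed measures
$$
\mathsf S_\pm=\int\mathsf P_{\alpha,\,\pm\vartheta_0\operatorname{sign}\mu(\{\alpha\})}\,d\mu(\alpha).
$$
They have norm at most $1$, and (9) gives $\|\mathsf S_+-\mathsf S_-\|_1\le9\vartheta_0\xi\le\gamma/2$. Since
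$$
\mathbb E_\pm[\vartheta_sv_s]=\pm\vartheta_0\int v_s\,d\big(\mathsf S_\pm\otimes\mathsf P_\pm^{\otimes(N-1)}\big),
$$
inequality (10) yields $\mathbb E_+[\vartheta_sv_s]+\mathbb E_-[\vartheta_sv_s]\le\vartheta_0\gamma$. By (7),
$$
\mathbb E_+\mathcal E+\mathbb E_-\mathcal E\ge\nu(2\vartheta_0\gamma-\vartheta_0\gamma)=\frac{\nu\gamma^2}{18\xi+2}\ge c\,\nu e^{-C\Gamma}.
$$
The largest of the three lower bounds is at least $c\,\Phi(C)$. ∎

### C.2 Lower Bound in Theorem 5.7

*Construction.* Put
$$
d=\lceil10\log(enN)\rceil,\quad a=\frac1{2d},\quad\lambda=\frac d{80n},\quad I=\frac1{\lambda a^2}=320nd,\quad\varepsilon=1\wedge\frac W{36\sqrt I}.
$$
Take $\mu$ from Lemma C.1, so that $\gamma\ge e^{-3/2}$. Let the feature space be $\{0,\dots,I\}$, with one-hot map $\psi$.

Independently for each segment and each $j\ge1$, draw a uniform label $y_j\in\{\pm1\}$ and a number $t_j$. The law of $t_j$ is $(a^2/t)|\mu|(dt)$, with the remaining mass at $0$. Under prior $\pm$, set
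$$
p_0=q_0=1,\qquad p_j=\lambda t_j,\qquad q_j=\varepsilon p_j\big(1\pm y_j\operatorname{sign}\mu(\{t_j\})\big).
$$
The training and test features have laws proportional to $p$ and $q$. Under both, point $j\ge1$ has label $y_j$, and point $0$ has a fair random label. This is a covariate shift.

*Admissibility.* The sum $\sum_{j\ge1}p_j$ has mean $1$ and independent terms in $[0,\lambda]$. By Chernoff's bound, it exceeds $8$ with probability at most $e^{-8/\lambda}\le(enN)^{-56}$. The last step uses $\log(enN)\le\sqrt n$.

When the sum is at most $8$, we have $w(0)\le9$ and $w(j)\le18\varepsilon$. Then $\|\theta^*\|\le9+18\varepsilon\sqrt I\le W$. Thus all segments satisfy Model II except with probability at most $n^{-56}$.

*Indistinguishability.* First suppose that point $j$ is observed $\operatorname{Poi}(2np_j)$ times in training and $\operatorname{Poi}(2nq_j)$ times in testing. The points are then independent under each prior. Put $\kappa_0=2n\lambda=d/40$, and let $\operatorname{poi}(i;u)=e^{-u}u^i/i!$.

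Outcomes with training count zero have equal probability under the two priors, because the unseen label is symmetric. For training count $i\ge1$, test count $i'$ and label $y$, the two probabilities differ by
$$
\frac{ya^2}2\int\frac{F_{ii'}(t)}t\,d\mu(t),\qquad
F_{ii'}(t)=\operatorname{poi}(i;\kappa_0t)\big\{\operatorname{poi}(i';2\varepsilon\kappa_0t)-\mathbf 1(i'=0)\big\}.
$$
Each $F_{ii'}$ has a double zero at $0$. Hence only its Taylor terms of degree at least $d+2$ contribute. Summed over $i$ and $i'$, the absolute Taylor coefficients are dominated by those of $e^{6\kappa_0t}$. The $\|\cdot\|_1$ distance for one point is therefore at most
$$
\sum_{j\ge d+2}\frac{(6\kappa_0)^j}{j!}\le2^{-d}.
$$

Each of the $2N$ Poisson samples has at least $n$ observations, except with probability $e^{-n/4}$. When it does, a random subsample of size $n$ is i.i.d. from the normalized law. The two marginal laws of the actual data are thus within distance $NI2^{-d}+8Ne^{-n/4}$. This is at most $1$ for $n\ge C$.

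*Separation.* We have
$$
\vartheta_s=\frac{\sum_{j\ge1}q_jy_j}{1+\sum_{j\ge1}q_j}.
$$
The numerator and denominator have means $\pm\varepsilon\gamma$ and $1+\varepsilon$. Each has variance at most $4\varepsilon^2\lambda$. With $\vartheta_0=\varepsilon\gamma/(1+\varepsilon)\ge\varepsilon/10$, it follows that $\mathbb E_\pm|\vartheta_s\mp\vartheta_0|\le4\varepsilon\sqrt\lambda$.

Replacing $\vartheta_s$ by $\pm\vartheta_0$ in (7) and using the distance bound gives
$$
\mathbb E_+\mathcal E+\mathbb E_-\mathcal E\ge\nu\big(\vartheta_0-16\varepsilon\sqrt\lambda\big).
$$
Inadmissible instances contribute at most $4\nu n^{-56}$ to the left side. Finally, $\lambda\le n^{-1/2}$ and $\varepsilon\ge c/n$. For $n\ge C$, we conclude that
$$
\mathfrak M_{\rm II}\ge c\,\nu\varepsilon\ge c\,\nu\Big(1\wedge\frac W{\sqrt{n\log(enN)}}\Big).\qquad∎
$$
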